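# Pruning Before Training Can Rescue Generalization: Sharp Thresholds for Weak Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2023) proved that mild random pruning at initialization improves a generalization bound for two-layer convolutional networks. Their signal is about $\sqrt d\log d$ times larger than a noise coordinate, and at that strength the dense network generalizes too. We determine how much weaker the signal can be when the mask is chosen well.

Deleting the negative initial weights lets plain gradient descent reach polynomially small test loss from polylogarithmically many samples, with a signal only $O(\sqrt{\log d})$ times the noise level. No mild data-free mask can lower this order. On the same distribution, dense, randomly pruned and magnitude-pruned networks stay at chance even with $d^{\Omega(1)}$ samples.

We also locate three sharp thresholds. At width $m$, deleting the negative weights needs $m^{\pi-1+o(1)}$ samples per class. The best data-free mask deleting a small fraction $\lambda$ of the weights needs about $m^{2.47/\lambda}$. For unrestricted masks, the smallest fraction whose deletion rescues generalization is $(1+o(1))\sqrt{2/\pi}/(\sqrt d\log d)$.

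## 1 Introduction

The lottery ticket experiments of Frankle and Carbin (2019) showed that a sparse subnetwork, trained from its initial weights, can match or beat the dense model. Many methods now try to choose such a subnetwork before training. Frankle et al. (2021) found that the leading ones lose little when the surviving weights are redrawn, so they exploit little of the particular initialization.

Yang, Liang, Guo, Wu and Wang (2023, 2025) analyzed pruning before training in the feature learning regime. In their model a signal of strength $\mu$ is accompanied by $d$-dimensional noise with coordinate standard deviation $\sigma_n$. When $\nu=\mu/\sigma_n$ is $\Theta(\sqrt d\log d)$, their bound on the test loss improves under mild random pruning. This compares two upper bounds in a regime where both networks succeed. It leaves the following question:

> *How weak a signal can pruning make learnable, what must the mask know, and how many weights must it delete?*

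We keep their data model, network and training algorithm, and allow any activation $\max\{0,z\}^q$ with $q\ge1$. Write $m$ for the number of filters per class and $N$ for the average number of samples per class. Our contributions are as follows.

- **Sign pruning.** Deleting the negative weights gives polynomially small test loss already at $\nu=O(\sqrt{\log d})$. The sample threshold is $N=m^{\pi-1+o(1)}$.
- **Lower bounds.** Dense, randomly pruned and magnitude-pruned networks fit the training set and remain at chance. No mild data-free mask that ignores signs can succeed with probability $1-O(1/d)$. No mild data-free mask at all attains polynomially small loss at $\nu=o(\sqrt{\log d})$.
- **Minimal pruning.** We find the optimal trade-off between samples and pruning fraction for data-free masks, and the smallest useful fraction for arbitrary masks. Both have exact leading constants.

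One mechanism is behind all three. If the noise of a training example activates no filter of its own class, the network cannot memorize that example. Its loss stays large until the signal is learned. One such example per class suffices, even if all the others are memorized. Without one, the signal is not learned.

### 1.1 Related Works

**Pruning and Sparse Training.** The closest work is Yang et al. (2023, 2025). Zhou et al. (2019) and Gadhikar and Burkholz (2024) identified the importance of signs for lottery tickets. Kumar et al. (2024) proved that robust interpolation by sparse networks requires strongly data-dependent masks. In other models, sparsity is known to save samples with at least $d$ neurons (Warmuth et al., 2021), with polynomially many sparsely initialized neurons (Edelman et al., 2023), or with pruning guided by gradients (Vural and Erdogdu, 2024). Our main example has polylogarithmic width, keeps half the weights and selects them without data.

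**Signal Learning and Noise Memorization.** We use the signal-noise decomposition of Cao et al. (2022). For dense networks with $q>2$, they place the transition at $n(\nu/\sqrt d)^q\approx1$. Kou et al. (2023) obtain $n\nu^4\approx d$ for ReLU with a much smaller initialization than ours. These analyses use the fact that each noise vector activates some filter. Chen et al. (2023) reach polylogarithmic $\nu$ with sharpness-aware minimization, whose perturbation switches filters off on the noise. That is the nearest earlier mechanism. We leave the optimizer unchanged and need only one inactive example per class.

**Correlated Filters.** Hoedt and Klambauer (2023) noted that nonnegative weights correlate the features of a layer. The orthant exponent that we use appears in Pinasco, Smucler and Zalduendo (2020).

## 2 Preliminaries and Problem Formulation

**Notations.** Asymptotics are as $d\to\infty$, and $\widetilde O$ hides powers of $\log d$. An event has *overwhelming probability* if it fails with probability $d^{-\omega(1)}$. We write $\mathbf v(k)$ for a coordinate of $\mathbf v$ and $z_+=\max\{0,z\}$. The standard Gaussian density and upper tail are $\phi$ and $\bar\Phi$.

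### 2.1 Settings

**Definition 2.1 (Data distribution).** The label $y$ is uniform on $[K]$. The input $\mathbf x$ consists of two patches in random order: $\mu\mathbf e_y$ and an independent $\boldsymbol\xi\sim\mathcal N(0,\sigma_n^2\mathbf I_d)$.

**Network architecture and training.** Let $\sigma(z)=z_+^q$, with $\sigma'(0)=0$. The output for class $j$ is
$$F_j(\mathbf x)=f_j(\mu\mathbf e_y)+f_j(\boldsymbol\xi),\qquad f_j(\mathbf z)=\sum_{r=1}^m\sigma(\langle\mathbf w_{j,r},\mathbf z\rangle).$$
Let $L_S$ be the softmax cross-entropy loss on $n$ independent samples and $L_{\mathcal D}$ the population loss. Let $\mathrm{Err}$ be the test error, with ties counted as errors. Let $\mathbf G$ have i.i.d. standard Gaussian entries and rows $\mathbf g_{j,r}$. For a binary mask $\mathbf M$ with rows $\mathbf m_{j,r}$, set
$$\mathbf W^{(0)}=\sigma_0\mathbf G\odot\mathbf M,\qquad \mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta\nabla L_S(\mathbf W^{(t)})\odot\mathbf M.$$
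Replacing $(\mathbf x,\mathbf W,\eta)$ by $(c\mathbf x,\mathbf W/c,\eta/c^2)$ changes no output, so we take $\sigma_n=d^{-1/2}$. Then $\nu=\mu\sqrt d$. Put $N=n/K$.

**Definition 2.2 (Masks).** A mask is *data-free* if it is a function of $\mathbf G$ and independent randomness. It is *sign-blind* if it is data-free and uses only the absolute values $|\mathbf G|$. It is *mild* if, for some $p\ge1/\operatorname{polylog}d$ and with overwhelming probability, each filter is deleted entirely or keeps at least $pd$ weights. Filters that are not deleted are *live*.

The dense mask is mild and sign-blind. So are Bernoulli and magnitude masks of density at least $1/\operatorname{polylog}d$.

**Condition 2.3.** Fix $q\ge1$ and $c_0\in(0,1/2)$, and assume:

1. $2\le K\le\operatorname{polylog}d$ and $3\log d\le m\le\operatorname{polylog}d$.
2. $3K\le n\le d^{c_0/5}$.
3. $1\le\nu\le d^{1/2-c_0}$.
4. $1/\operatorname{polylog}d\le\sigma_0\le m^{-4}$.
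5. $1/\operatorname{poly}(d)\le\eta\le(\log d)^{-C}$, with $C$ large in terms of $q$ and the exponents bounding $K,m,1/p$.
6. The target loss satisfies $1/\operatorname{poly}(d)\le\epsilon\le d^{-q}$.

Item 3 is the weak-signal regime. The initialization and step size have the scales used by Yang et al., up to logarithmic factors. Condition 2.3 is assumed throughout.

**Definition 2.4 (Outcomes).** Let $T$ be the first time at which $L_S\le\epsilon$, and let $T^\star=\lfloor d^{\log d}\rfloor$. Training *succeeds* if:

- $T=\widetilde O(\eta^{-1}\mu^{-2}\epsilon^{-1})$;
- $\mathrm{Err}(\mathbf W^{(T)})\le K\bar\Phi((1-o(1))\nu)+d^{-\omega(1)}$;
- $L_{\mathcal D}(\mathbf W^{(T)})\le\epsilon^{0.9}$ whenever $\nu\ge40\sqrt{\log(1/\epsilon)}$.

Training *fails* if $L_{\mathcal D}(\mathbf W^{(t)})\ge(1-o(1))\log K$ for every $t\le T^\star$.

Uniform guessing has loss $\log K$. Failure therefore rules out any gain from early stopping or from polynomially long training.

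## 3 Sign Pruning

### 3.1 Main result

**Theorem 3.1 (Main Theorem for Sign Pruning).** Let $n\le\operatorname{polylog}d$, fix $\delta>0$, and delete exactly the negative initial weights.

1. If $N\ge m^{\pi-1+\delta}$, training succeeds with probability $1-o(1)$. If $N\ge m^{\pi-1+\delta}\log d$, it succeeds with probability $1-O(1/d)$.
2. If $N\le m^{\pi-1-\delta}$, training fails with probability $1-o(1)$.

For example, take $m=\lceil3\log d\rceil$, $\epsilon=d^{-q}$ and $\nu=40\sqrt{q\log d}$. Then $(\log d)^{3.15}$ samples per class give test loss at most $d^{-0.9q}$. By Theorem 4.1 below, the dense network stays at chance with $d^{0.09}$ samples.

Keeping the mask and redrawing the weights gives exactly Bernoulli$(1/2)$ pruning, which also stays at chance. The pruned network is thus a winning ticket that depends on its initialization and is found without data.

### 3.2 Proof Outline

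**Initialization.** Call an example *silent* if its noise activates no filter of its class. For nearly orthogonal filters this has probability about $2^{-m}$. After sign pruning, any two filters have correlation close to $(\mathbb Eg_+)^2/\mathbb Eg_+^2=1/\pi$. The probability rises to $m^{1-\pi+o(1)}$.

**Feature Growing Phase.** Suppose a silent example of class $j$ has $\boldsymbol\xi_i(j)\le0$. Growth of the weight on coordinate $j$ only lowers its noise pre-activations, and memorization of other examples barely moves them. It stays silent and keeps driving the signal weight upward.

**Converging Phase.** Fitting this example forces the signal output of its class to reach about $\log(1/\epsilon)$. We prove a matching upper bound, so the classes end up balanced.

The main difficulty is that, for small $\nu$, noise can produce large outputs for wrong classes. The usual argument, which keeps those outputs bounded by a constant, does not apply. We instead charge the resulting gradient to the decrease of the wrong-class noise coefficients, whose total is bounded.

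**Generalization Analysis.** The trained network essentially reads only the $K$ signal coordinates. It errs only when one of them carries noise of size nearly $\mu$.

Appendices A, B and C.1 contain the proof.

## 4 Lower Bounds

**Theorem 4.1 (Sign-Blind Pruning).** Let the mask be mild and sign-blind.

1. Suppose each class keeps at least $\log d$ filters, with overwhelming probability. Then, with probability $1-o(1)$, $T\le\operatorname{poly}(d)$, training fails, and $\mathrm{Err}(\mathbf W^{(t)})\ge1-1/K-o(1)$ for all $t\le T^\star$.
2. However many filters are kept, with probability at least $\log N/(5N)$ we have $L_{\mathcal D}(\mathbf W^{(t)})\ge(1-o(1))K^{-1}\log K$ for all $t\le T^\star$.

Part 2 includes all narrower dense networks. Its order is tight for constant $K$ and polylogarithmic $n$: keeping about $\log_2(N/\log N)$ whole filters succeeds with probability $1-O(\log N/N)$ (Appendix C.2).

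**Theorem 4.2 (Optimal Signal Strength).** For any mild data-free mask, with overwhelming probability, every $t\le T^\star$ satisfies
$$L_{\mathcal D}(\mathbf W^{(t)})\ge(1-o(1))\log K\quad\text{or}\quad \mathrm{Err}(\mathbf W^{(t)})\ge\tfrac14\bar\Phi((1+o(1))\nu)-d^{-\omega(1)}.$$

A misclassified point has loss at least $\log2$. Hence $L_{\mathcal D}\ge d^{-o(1)}$ when $\nu=o(\sqrt{\log d})$, and the signal strength reached by Theorem 3.1 has the optimal order.

*Proof outline.* An example that is not silent can be memorized, so its total gradient over training is limited. For a weak signal, the sum of these gradients is too small to teach it. A sign-blind mask with $s$ live filters makes an example silent with probability $2^{-s}$. With at least the same probability, no filter responds to the signal. No choice of $s$ avoids both problems. For Theorem 4.2, a learned signal weight also responds to the noise in its coordinate. See Appendix C.

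## 5 Minimal Pruning

Sign pruning deletes half the weights. We now ask how few deletions can suffice. Define
$$\kappa=\max_{\theta\ge0}\frac{\phi(\theta)^2}{\bar\Phi(\theta)}\approx0.405,\qquad \lambda^\star=\frac{\sqrt{2/\pi}}{\sqrt d\,\log d}.$$
The maximizer $\theta_\star$ has $\bar\Phi(\theta_\star)\approx0.27$. The same optimization underlies the 27% rule of Kelley (1939).

**Theorem 5.1 (Data-Free Masks).** For each $\delta\in(0,1)$ there is $\lambda_0>0$ such that the following holds for fixed $\lambda\in(0,\lambda_0]$ and $n\le\operatorname{polylog}d$. Consider data-free masks that, with overwhelming probability, delete at most $\lambda d$ weights of each filter.

1. If $N\ge m^{(1+\delta)/(\kappa\lambda)}$, one such mask succeeds with probability $1-O(1/d)$.
2. If $N\le m^{(1-\delta)/(\kappa\lambda)}$, every such mask fails with probability $1-o(1)$.

Thus any constant fraction suffices with polylogarithmically many samples, while a vanishing fraction never does. Access to the data changes this.

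**Theorem 5.2 (Arbitrary Masks).** Fix $\delta\in(0,1)$, and let $N\ge\log d$ and $n\le\operatorname{polylog}d$. With probability $1-o(1)$, both statements hold.

1. A mask computed from the data and initialization deletes at most $(1+\delta)\lambda^\star md$ weights per class, and training succeeds.
2. Training fails simultaneously for all masks deleting at most $(1-\delta)\lambda^\star md$ weights per class.

*Proof outline.* A data-free mask must shift many filters in a common direction, and the squared length of that shift is at most about $\kappa\lambda d$. A data-dependent mask can target one example. In units of $\sigma_0$, it must cancel positive pre-activations totalling $m/\sqrt{2\pi}$. The best deletions cancel about $\log d/(2\sqrt d)$ each. See Appendix D.

## 6 Discussion and Future Direction

In this model, pruning can lower the required signal by a factor of about $\sqrt d$, and we have identified the limit of that gain. The benefit comes from making a few examples impossible to memorize.

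The results are asymptotic and concern gradient descent on this network. They use an activation that vanishes on negative inputs, clean labels and an initialization that is not polynomially small. Sign pruning also uses the positivity of the signal. Label noise, deeper networks and lower bounds for filters with far fewer than $d/\operatorname{polylog}d$ weights remain open.

## A Preliminary for Analysis

Let $I_j=\{i:y_i=j\}$, $\widetilde{\boldsymbol\xi}_{j,r,i}=\boldsymbol\xi_i\odot\mathbf m_{j,r}$ and $\tau=\sqrt\mu$. Then $d^{-1/4}\le\tau\le d^{-c_0/2}$. Suppressing time where it is clear, define
$$a_{j,r,k}=\langle\mathbf w_{j,r},\mu\mathbf e_k\rangle,\quad b_{j,r,i}=\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle,\quad u_{j,i}=\frac\eta n\Big(\mathbb 1\{j=y_i\}-\frac{e^{F_j(\mathbf x_i)}}{\sum_ke^{F_k(\mathbf x_i)}}\Big).$$
Put $u_i=u_{y_i,i}=\sum_{j\ne y_i}|u_{j,i}|\le\eta/n$. If $\ell_i$ is the loss of example $i$, then $u_i=(\eta/n)(1-e^{-\ell_i})$. Hence
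$$L_S>\epsilon\ \Longrightarrow\ \max_iu_i\ge\eta\epsilon/(2n).\tag{1}$$

Following Cao et al. (2022), write
$$\mathbf w_{j,r}=\mathbf w_{j,r}^{(0)}+\mu^{-1}\sum_{k=1}^K\gamma_{j,r,k}\mathbf e_k+\sum_{i=1}^n\rho_{j,r,i}\widetilde{\boldsymbol\xi}_{j,r,i}.$$
The coefficients start at zero and have increments
$$\Delta\gamma_{j,r,k}=\mu^2\sigma'(a_{j,r,k})\sum_{i\in I_k}u_{j,i},\qquad \Delta\rho_{j,r,i}=u_{j,i}\sigma'(b_{j,r,i}).\tag{2}$$
Since $\sigma'(0)=0$, the coefficients of deleted coordinates and filters stay zero. The sequences $\gamma_{j,r,j}$ and $\rho_{y_i,r,i}$ are nondecreasing, and all others are nonincreasing. Let
$$\Gamma_j=\Big(\sum_r\gamma_{j,r,j}^q\Big)^{1/q}.$$
Subadditivity of $z^{1-1/q}$ on positive numbers gives
$$\sum_r\sigma'(b_{j,r,i})\ge qf_j(\boldsymbol\xi_i)^{1-1/q}\qquad\text{if }f_j(\boldsymbol\xi_i)>0.\tag{3}$$

**Lemma A.1 (Regularity).** For a mild data-free mask, the following hold with overwhelming probability, for all live filters and $i\ne i'$:
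$$\|\boldsymbol\xi_i\|_\infty\le\frac{\log d}{\sqrt d},\quad \big|\|\boldsymbol\xi_i\|^2-1\big|\le d^{-1/4},\quad\|\mathbf g_{j,r}\|_\infty\le\log d,\quad\|\mathbf g_{j,r}\|\le2\sqrt d,$$
$$\|\widetilde{\boldsymbol\xi}_{j,r,i}\|^2\ge\frac p2,\qquad|\langle\widetilde{\boldsymbol\xi}_{j,r,i},\boldsymbol\xi_{i'}\rangle|\le\frac{m^3}{\sqrt d},\qquad|b^{(0)}_{j,r,i}|\le1.$$
With $p=1$, they also hold simultaneously for all masks deleting at most $m\sqrt d$ weights per class.

*Proof.* The first line follows from Gaussian and chi-square tails. Conditionally on $(\mathbf G,\mathbf M)$, the same tails give the second line, with the stronger upper bounds $2\log d/\sqrt d$ and $2\sigma_0\log d$.

For the last claim, start from the dense mask. Deleting $m\sqrt d$ coordinates changes a noise inner product or squared norm by at most $m\log^2d/\sqrt d$. It changes $b^{(0)}_{j,r,i}$ by at most $m\sigma_0\log^2d\le1/m$. ∎

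All deterministic statements below assume these regularity bounds.

**Lemma A.2 (Gaussian Comparison).** Consider two centered Gaussian vectors of polylogarithmic dimension whose covariances differ entrywise by at most $\zeta\le d^{-\Omega(1)}$. If one covariance has least eigenvalue $\Omega(1)$, their total variation distance is $\widetilde O(\zeta)$.

*Proof.* For positive definite covariances $\Sigma,\Sigma'$, the distance is at most $\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mathbf I\|_F$ (Devroye et al., 2018). ∎

### A.1 Supporting Properties for Entire Training Process

Define, in order,
$$H=3\log^2d,\quad\alpha=H+2,\quad B=2+\alpha\log d,\quad R_0=2B/p+1,$$
$$R_1=1+4KmR_0,\quad R=2(H+B)/p+1+R_1,\quad D=\sigma'(2R+B).$$
All are $\widetilde O(1)$. Choose $C$ in Condition 2.3 so that $\eta D\le1$.

**Proposition A.3.** For $t\le T^\star$,
$$\gamma_{j,r,j}\le\alpha,\qquad|\gamma_{j,r,k}|\le\mu\ \ (k\ne j),\qquad\rho_{y_i,r,i}\le R,\qquad|\rho_{j,r,i}|\le R_0\ \ (j\ne y_i).\tag{4}$$
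Moreover,
$$|a_{j,r,k}-a^{(0)}_{j,r,k}-\gamma_{j,r,k}|\le\mu\tau/4,\tag{5}$$
$$\big|b_{j,r,i}-b^{(0)}_{j,r,i}-\gamma_{j,r,j}\boldsymbol\xi_i(j)/\mu-\rho_{j,r,i}\|\widetilde{\boldsymbol\xi}_{j,r,i}\|^2\big|\le\tau/4,\tag{6}$$
$$|a_{j,r,k}-\gamma_{j,r,k}|\le\mu/2,\qquad\big|b_{j,r,i}-\rho_{j,r,i}\|\widetilde{\boldsymbol\xi}_{j,r,i}\|^2\big|\le B.\tag{7}$$

*Proof.* At any time, (4) implies (5)–(7). Indeed, the left sides of (5) and (6) are at most $\mu nR\log d/\sqrt d$ and $(K\log d+nRm^3)/\sqrt d$, while $n\le d^{0.1}$. For (7), use $|a^{(0)}_{j,r,k}|\le\mu\sigma_0\log d$ and $|\boldsymbol\xi_i(j)|/\mu\le\log d$.

Assume (4) through time $t<T^\star$. All pre-activations are then at most $2R+B$. So each step changes a $\rho$ by at most $1$ and a $\gamma$ by at most $\mu^2$.

*Wrong-class coefficients.* A coefficient moves only if its pre-activation is positive. By (7), this requires $\gamma_{j,r,k}>-\mu/2$ or $\rho_{j,r,i}>-2B/p$, respectively. The second and fourth bounds in (4) therefore hold at time $t+1$. Also, through time $t$,
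$$f_j(\mu\mathbf e_k)\le m(\mu/2)^q\le1\qquad(j\ne k).\tag{8}$$

*Gradient at large outputs.* Fix $i$ and write $F=F_{y_i}(\mathbf x_i)$. At a time when $F\ge H$, consider any $j\ne y_i$. If $F_j(\mathbf x_i)\le F/2$, then
$$|u_{j,i}|\,qF^{1-1/q}\le qFe^{-F/2}\le1/(KT^\star).$$
Otherwise (8) gives $f_j(\boldsymbol\xi_i)\ge F/4$. By (2) and (3),
$$|u_{j,i}|\,qF^{1-1/q}\le4\sum_r|\Delta\rho_{j,r,i}|.$$
The increments on the right telescope by monotonicity. Summing over $j$ and time gives
$$\sum_{s\le t:\ F^{(s)}\ge H}u_i^{(s)}\,q(F^{(s)})^{1-1/q}\le1+4KmR_0=R_1.\tag{9}$$

*Own-class coefficients.* For $j=y_i$, both $\sigma'(a_{j,r,j})$ and $\sigma'(b_{j,r,i})$ are at most $qF^{1-1/q}$. Once $\gamma_{j,r,j}\ge H+1$, every example in $I_j$ has $F\ge H$. So (9) gives
$$\gamma^{(t+1)}_{j,r,j}\le H+1+\mu^2+\mu^2nR_1\le\alpha.$$
Once $\rho_{j,r,i}\ge2(H+B)/p$, (7) again gives $F\ge H$. Hence $\rho^{(t+1)}_{j,r,i}\le2(H+B)/p+1+R_1=R$. ∎

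**Lemma A.4 (Test Outputs).** Fix $t\le T^\star$. With overwhelming probability over a fresh $\boldsymbol\xi$, for all $j$ and $y$,
$$\Big|F_j(\mathbf x)^{1/q}-\Gamma_j\big(\mathbb 1\{j=y\}+(\boldsymbol\xi(j)/\mu)_+^q\big)^{1/q}\Big|\le2m^{-2}.\tag{10}$$
If $\Gamma_y\le1/m$, the expected test loss given label $y$ is at least $(1-o(1))\log K$.

*Proof.* Let $\mathbf z_{j,r}=\mathbf w_{j,r}-\gamma_{j,r,j}\mathbf e_j/\mu$. By (4), $\|\mathbf z_{j,r}-\mathbf w^{(0)}_{j,r}\|\le K+2nR$, so $\|\mathbf z_{j,r}\|\le3\sigma_0\sqrt d$. With overwhelming probability, every $|\langle\mathbf z_{j,r},\boldsymbol\xi\rangle|$ is at most $3\sigma_0\log d\le m^{-3}$.

By (7), $(a_{j,r,y})_+$ is within $\mu/2$ of $\gamma_{j,r,j}\mathbb 1\{j=y\}$. The triangle inequality in $\ell_q$ now gives (10).

Since $\nu\ge1$, we have $\boldsymbol\xi(y)/\mu\le\sqrt m$ with probability $1-o(1)$. If $\Gamma_y\le1/m$, then $F_y=o(1)$ with probability $1-o(1)$. All outputs are nonnegative, so the loss is at least $(\log K-F_y)_+$. ∎

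## B Proof of Theorem 3.1, Part 1

Call class $j$ *covered* if some filter has $a^{(0)}_{j,r,j}\ge\mu\tau$. Call $i\in I_j$ an *anchor* if $\boldsymbol\xi_i(j)\le0$ and $b^{(0)}_{j,r,i}\le-\tau$ for every live filter $r$.

**Proposition B.1.** If $n\le\operatorname{polylog}d$ and every class is covered and has an anchor, training succeeds.

We first verify these hypotheses, and then prove the proposition in B.2–B.4.

### B.1 Initialization

Let
$$P_j=\mathbb P_{\boldsymbol\xi}\big(\langle\mathbf w^{(0)}_{j,r},\boldsymbol\xi\rangle\le0\text{ for all }r\big).$$
For fixed $\beta\in(0,1]$ and $\theta\ge0$, let $\mathbf M(\beta,\theta)$ delete the entries with $k\le\beta d$ and $\mathbf g_{j,r}(k)<-\theta$. This mask is mild and data-free. Set
$$v=1-\beta\big(\theta\phi(\theta)+\bar\Phi(\theta)\big)\in[\tfrac12,1],\qquad\chi=\beta\phi(\theta)^2/v\le1/\pi.$$

**Lemma B.2.** For $\mathbf M(\beta,\theta)$, with overwhelming probability, $P_j=m^{1-1/\chi+o(1)}$ for all $j$. The probability that some class is uncovered or has no anchor is at most
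$$O(1/d)+K\exp\big(-Nm^{1-1/\chi-o(1)}\big).$$

*Proof.* For a standard Gaussian $g$, the variable $g\mathbb 1\{g\ge-\theta\}$ has mean $\phi(\theta)$ and second moment $1-\theta\phi(\theta)-\bar\Phi(\theta)$. By Bernstein's inequality, the Gram matrix of the vectors $\mathbf g_{j,r}\odot\mathbf m_{j,r}/\sqrt{vd}$ has diagonal entries $1$ and other entries $\chi$, up to $\widetilde O(d^{-1/2})$.

The normalized pre-activations have covariance $\widetilde O(d^{-1/2})$ with $\sqrt d\,\boldsymbol\xi(j)$. By Lemma A.2, at a cost of $\widetilde O(d^{-1/2})$ we may replace them by
$$\sqrt\chi\,Z_0+\sqrt{1-\chi}\,Z_r,\qquad r\in[m],$$
where the $Z_r$ are i.i.d. standard Gaussians independent of $\boldsymbol\xi(j)$. These are all nonpositive with probability
$$\mathbb E\,\bar\Phi\Big(\sqrt{1/\chi-1}\,\max_{r\in[m]}Z_r\Big).$$

The maximum is at most $\sqrt{2\log m}$ with probability at least $1/2$. For each fixed $\delta'\in(0,1)$, it is at least $\sqrt{2(1-\delta')\log m}$ outside an event of probability $\exp(-m^{\delta'-o(1)})$. The expectation is therefore $m^{1-1/\chi+o(1)}$. This dominates the comparison error because $m$ is polylogarithmic.

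The margin $\tau$ costs $\widetilde O(\tau)$ by the Gaussian density bound. So an example of class $j$ is an anchor with probability at least $P_j/2-\widetilde O(\tau)\ge P_j/3$. Given the initialization, no anchor exists with probability at most $e^{-NP_j/3}$.

Positive weights are never deleted, so a class is uncovered with probability at most $0.51^m\le d^{-2}$. ∎

Sign pruning is $\mathbf M(1,0)$, for which $\chi=1/\pi$. Part 1 of Theorem 3.1 follows from Lemma B.2 and Proposition B.1.

### B.2 Feature Growing Phase

Let $i$ be an anchor of class $j$. If $\rho_{j,r,i}=0$ for a live filter, then (6) and $\gamma_{j,r,j}\boldsymbol\xi_i(j)\le0$ give $b_{j,r,i}<0$. So $\rho_{j,r,i}$ does not move. By induction, for all $t\le T^\star$,
$$F_j(\mathbf x_i)=A_j:=f_j(\mu\mathbf e_j).$$
By (7), $|A_j^{1/q}-\Gamma_j|\le m\mu$.

Write $U_j=\sum_{i'\in I_j}u_{i'}$. By (5), a covering filter always has $a_{j,r,j}\ge\mu\tau/2\ge1/d$, so $\sigma'(a_{j,r,j})\ge\epsilon$. Equations (2) and (4) give
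$$\sum_{t<T^\star}U_j^{(t)}\le\alpha/(\mu^2\epsilon).$$
While $\Gamma_j\le1$, we have $A_j\le2$, and the anchor has $u_i\ge\eta/(n(1+e^2))$. Hence $\Gamma_j>1$ for every class from some time $T_1=\widetilde O(\eta^{-1}\mu^{-2}\epsilon^{-1})$ onward.

### B.3 Converging Phase

From $T_1$ onward, each class has a fixed filter with $a_{j,r,j}\ge1/(2m)$. Thus
$$\sum_{T_1\le t<T^\star}U_j^{(t)}\le\alpha(2m)^{q-1}\mu^{-2}.$$
Together with (1), this gives $T=\widetilde O(\eta^{-1}\mu^{-2}\epsilon^{-1})<T^\star$.

**Lemma B.3.** Uniformly in $j$, $\Gamma_j^{(T)}=(1+o(1))\log^{1/q}(1/\epsilon)$.

*Proof.* At time $T$ the anchor satisfies $n\epsilon\ge\ell_i\ge\log(1+e^{-A_j})\ge e^{-A_j}/2$. This gives the lower bound.

For the upper bound, let $H'=\log(1/\epsilon)+\sqrt{\log d}$. Once $\Gamma_j\ge(H'+2)^{1/q}+m\mu$, every $i\in I_j$ has $F_j(\mathbf x_i)\ge H'+2$. Consider any $k\ne j$.

- If $F_k(\mathbf x_i)\le2$, then $|u_{k,i}|\le\eta e^{-H'}/n$.
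- Otherwise (8) and (3) give $|u_{k,i}|\le\sum_r|\Delta\rho_{k,r,i}|$.

The sum of $U_j$ over the remaining steps before $T$ is therefore at most $K\eta Te^{-H'}+nKmR_0$. One step increases $\Gamma_j$ by at most $m\mu^2DU_j\le m\mu^2$. The total excess over the stated level is at most
$$m\mu^2+m\mu^2D\big(K\eta Te^{-H'}+nKmR_0\big)=\widetilde O\big(e^{-\sqrt{\log d}}+\mu^2\big)=o(1).\qquad∎$$

### B.4 Generalization Analysis

On the event (10), Lemma B.3 shows that an error requires $\boldsymbol\xi(j)\ge(1-o(1))\mu$ for some $j\ne y$. A union bound gives the claimed test error.

If (10) holds and $\max_{j\le K}\boldsymbol\xi(j)\le\mu/20$, then $F_y-F_j\ge(0.95-o(1))\log(1/\epsilon)$ for all $j\ne y$. The loss is then at most $\epsilon^{0.95-o(1)}$.

The complementary event has probability at most $Ke^{-\nu^2/800}+d^{-\omega(1)}$. The loss is always at most $\log K+\max_jF_j$. Its second moment is $\widetilde O(1)$, because each noise pre-activation has standard deviation at most $\alpha/\nu+3\sigma_0$. For $\nu\ge40\sqrt{\log(1/\epsilon)}$, Cauchy–Schwarz bounds the contribution of this event by $\widetilde O(\epsilon)$. This proves Proposition B.1. ∎

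## C Proofs of the Lower Bounds

### C.1 Blocked Classes

Call class $j$ *blocked* if at least one of the following holds.

- (i) Every $i\in I_j$ has a filter with $b^{(0)}_{j,r,i}\ge\tau$.
- (ii) Every filter of class $j$ has lost coordinate $j$ or has $a^{(0)}_{j,r,j}\le-\mu\tau$.

**Lemma C.1.** A blocked class has $\gamma_{j,r,j}\le\mu$ for all $r$ and $t\le T^\star$. Its conditional test loss is at least $(1-o(1))\log K$. If all classes satisfy (i), then $T\le\operatorname{poly}(d)$.

*Proof.* In case (ii), (5) shows inductively that $a_{j,r,j}\le0$ and $\gamma_{j,r,j}=0$.

In case (i), assume the bound through time $t<T^\star$. By (6), the filter attached to example $i$ has
$$b_{j,r,i}\ge\tau-\tau/4-\log d/\sqrt d\ge\tau/2.$$
Since $\rho_{j,r,i}\le R$,
$$\sum_{s\le t}u_i^{(s)}\le R/\sigma'(\tau/2).\tag{11}$$
Every filter of the class has $a_{j,r,j}\le2\mu\le\tau/2$. As $\sigma'$ is nondecreasing, (2) and (11) give $\gamma^{(t+1)}_{j,r,j}\le\mu^2nR\le\mu$.

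Now $\Gamma_j\le m\mu\le1/m$, so Lemma A.4 gives the loss bound. The bound on $T$ follows from (1) and (11). ∎

Consider a mild data-free mask. With overwhelming probability, each $\mathbf g_{j,r}$ has fewer than $pd/2$ entries of absolute value below $p/4$. So every live filter satisfies
$$\|\mathbf w^{(0)}_{j,r}\|^2\ge\sigma_0^2p^3d/32.\tag{12}$$
By the Gaussian density bound, outside an event $\mathcal B$ of probability $\widetilde O(n\tau)$, regularity holds and all live filters have $|b^{(0)}_{j,r,i}|\ge\tau$ and $\sigma_0|\mathbf g_{j,r}(j)|\ge\tau$. Outside $\mathcal B$, a class without a silent example satisfies (i).

**Corollary C.2.** For a mild data-free mask with $\max_jN\,\mathbb EP_j=o(1)$, training fails with probability $1-o(1)$.

*Proof.* The expected number of silent examples in class $j$ is $N\,\mathbb EP_j$. So each class is blocked with probability $1-o(1)$. By Markov's inequality, a $1-o(1)$ fraction of the classes is blocked with probability $1-o(1)$. Apply Lemma C.1. ∎

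With Lemma B.2, this proves part 2 of Theorem 3.1.

### C.2 Proof of Theorem 4.1

Condition on $(|\mathbf G|,\mathbf M)$. The signs remain independent and uniform. If class $j$ has $s$ live filters, negating them independently shows that the conditional mean of $P_j$ is $2^{-s}$.

**Part 1.** The expected total number of silent examples is at most $n2^{-\log d}+o(1)=o(1)$. So, with probability $1-o(1)$, all classes satisfy (i). Lemma C.1 gives the claims on $T$ and the loss.

For the error, Hoeffding's inequality over the signs shows that distinct initial filters have inner products $\widetilde O(\sqrt d)$. By (4) and Lemma C.1, training moves each filter by $\widetilde O(n)$. By (12) and Lemma A.2, the test pre-activations $Z_{j,r}=\langle\mathbf w_{j,r},\boldsymbol\xi\rangle$ of live filters are within total variation $o(1)$ of independent centered Gaussians. Their standard deviations are at least $1/\operatorname{polylog}d$. We work with these independent variables.

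The signal contributes between $0$ and $\zeta=m(2\mu)^q$ to each output. Suppose the two largest values of $f_j(\boldsymbol\xi)$ differ by at most $\zeta$. Then one of the following holds.

- All $Z_{j,r}\le0$. This has probability $o(1)$.
- Some $Z_{j,r}>0$ and $|f_j(\boldsymbol\xi)-f_k(\boldsymbol\xi)|\le\zeta$ for some $k\ne j$. Given the other variables, this confines $Z_{j,r}$ to an interval of length at most $(2\zeta)^{1/q}$. A union bound gives probability $\widetilde O(\mu)$.

Outside these events the prediction is $\arg\max_jf_j(\boldsymbol\xi)$, which is independent of $y$. The accuracy is at most $1/K+o(1)$.

**Part 2.** Let $x=2^{-s}$ for class $1$. With conditional probability $x$, all its live filters have $\mathbf g_{1,r}(1)<0$. By Jensen's inequality, it has no silent example with conditional probability
$$\mathbb E(1-P_1/K)^n\ge(1-x/K)^n\ge e^{-2xN}.$$
If $x<\log N/(4N)$, the last expression is at least $N^{-1/2}$. Thus the union of the two events always has probability at least $\log N/(4N)$. Outside $\mathcal B$, either event blocks the class. Finally, $\mathbb P(\mathcal B)=o(1/N)$ because $n^2\tau\le d^{-c_0/10}$. Lemma C.1 completes the proof. ∎

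**Tightness.** For large polylogarithmic $N$, keep $s=\lfloor\log_2(N/(4\log N))\rfloor$ whole filters per class. A class is uncovered with probability $O(2^{-s})$. By Lemma A.2, each of its examples is an anchor with probability at least $2^{-s}/3$. So it has no anchor with probability $O(N^{-4/3})$. Proposition B.1 gives success with probability $1-O(K\log N/N)$.

### C.3 Proof of Theorem 4.2

Let $j$ maximize $\Gamma_j$. If $\Gamma_j\le1/m$, Lemma A.4 gives the first alternative.

Otherwise consider the event that $y\ne j$, $\boldsymbol\xi(y)\le0$ and $\boldsymbol\xi(j)\ge(1+5/m)\mu$. Its probability is at least $\frac14\bar\Phi((1+5/m)\nu)$. When (10) also holds,
$$F_j^{1/q}\ge\Gamma_j+3m^{-2}>\Gamma_y+2m^{-2}\ge F_y^{1/q},$$
so the network errs. ∎

## D Proofs for Minimal Pruning

Put $\delta'=\delta/8$ throughout.

### D.1 Proof of Theorem 5.1

**Part 1.** Use $\mathbf M(\beta,\theta_\star)$ with $\beta\bar\Phi(\theta_\star)=\lambda/(1+\delta/2)$. For small $\lambda$ we have $\beta\le1$, and the budget holds with overwhelming probability. Also,
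$$\frac1\chi\le\frac1{\beta\phi(\theta_\star)^2}=\frac{1+\delta/2}{\kappa\lambda}.$$
Lemma B.2 and Proposition B.1 apply, with failure probability at most $O(1/d)+Ke^{-m}=O(1/d)$.

**Part 2.** Fix a class and omit its index. Let $\mathbf h_r=\mathbf g_r\odot(\mathbf 1-\mathbf m_r)$ be the deleted part of row $r$. Put $s=\lceil\lambda^{-1/2}\rceil$. For $J\subseteq[m]$ of size $s$, let $\bar{\mathbf h}_J=s^{-1}\sum_{r\in J}\mathbf h_r$.

**Lemma D.1.** If $\lambda_0$ is small enough, then with probability $1-\widetilde O(1/d)$, every such $J$ and every mask within the budget satisfy
$$\|\bar{\mathbf h}_J\|^2\le(1+2\delta')\kappa\lambda d.$$

*Proof.* For $\mathbf z\in\mathbb R^s$, define
$$Q(\mathbf z)=\max_{\emptyset\ne E\subseteq[s]}\frac{\big(\sum_{r\in E}\mathbf z(r)\big)^2}{s|E|}.$$
Let $g$ be standard Gaussian. Among events of probability $x$, the quantity $|\mathbb E[g\mathbb 1_{\text{event}}]|$ is largest on a tail, where it equals $\phi(\theta)$ with $\bar\Phi(\theta)=x$. It is therefore at most $\sqrt{\kappa x}$. Negative $\theta$ cause no exception, since they have a smaller ratio $\phi^2/\bar\Phi$ than $-\theta$.

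Couple $g$ optimally with a uniformly chosen coordinate of $\mathbf z$. Cauchy–Schwarz gives $\sqrt{Q(\mathbf z)}\le\sqrt\kappa+W_2$, where $W_2$ is the quadratic Wasserstein distance from the empirical law of $\mathbf z$ to $\mathcal N(0,1)$. For i.i.d. samples from a law with finite second moment, the expected $W_2$ distance to that law tends to zero (Bobkov and Ledoux, 2019). So for standard Gaussian $\mathbf z$, $\limsup_{s\to\infty}\mathbb E\sqrt Q\le\sqrt\kappa$.

The function $\sqrt Q$ is $s^{-1/2}$-Lipschitz. For small $\lambda$, Gaussian concentration gives
$$\mathbb E\big(Q-(1+\delta')\kappa\big)_+\le C_\delta e^{-c_\delta s}\le\delta'\kappa\lambda/2.$$

Fix $J$. Let $Q_k=Q((\mathbf g_r(k))_{r\in J})$, and let $E_k\subseteq J$ be the rows deleted in column $k$. Then $\bar{\mathbf h}_J(k)^2\le Q_k|E_k|/s$, and the budget gives $\sum_k|E_k|/s\le\lambda d$. Hence
$$\|\bar{\mathbf h}_J\|^2\le(1+\delta')\kappa\lambda d+\sum_{k=1}^d\big(Q_k-(1+\delta')\kappa\big)_+.$$
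The last sum does not involve the mask and has i.i.d. terms of finite variance. By Chebyshev's inequality it exceeds $\delta'\kappa\lambda d$ with probability $O(1/d)$. There are at most $m^s=\widetilde O(1)$ choices of $J$. ∎

Let $x=\sqrt{2(1-\delta')\log m}$. With overwhelming probability over $\mathbf G$, Lemma A.2 puts the variables $\langle\mathbf g_r,\boldsymbol\xi\rangle$ within total variation $\widetilde O(d^{-1/2})$ of i.i.d. standard Gaussians. Since $m\bar\Phi(x)=m^{\delta'-o(1)}$, at least $s$ of them exceed $x$, except with probability $m^{-\omega(1)}$.

Silence requires $\langle\mathbf h_r,\boldsymbol\xi\rangle\ge\langle\mathbf g_r,\boldsymbol\xi\rangle$ for every $r$. So some $J$ must have $\langle\bar{\mathbf h}_J,\boldsymbol\xi\rangle\ge x$. On the event of Lemma D.1,
$$P_j\le m^{-\omega(1)}+m^{\,s-\frac{1-\delta'}{(1+2\delta')\kappa\lambda}}\le2m^{-(1-\delta/2)/(\kappa\lambda)},$$
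provided $\lambda_0$ is small enough that $s\le\delta'/(\kappa\lambda)$. Therefore $N\,\mathbb EP_j=o(1)$, and Corollary C.2 applies. ∎

### D.2 Proof of Theorem 5.2

For an example $i$ and a filter $r$ of its class, put
$$X_{r,i,k}=\sqrt d\,\mathbf g_{y_i,r}(k)\boldsymbol\xi_i(k),\qquad Y_{r,i}=d^{-1/2}\sum_kX_{r,i,k}.$$
Deleting a set $E_r$ from that filter gives
$$b^{(0)}_{y_i,r,i}=\sigma_0\Big(Y_{r,i}-d^{-1/2}\sum_{k\in E_r}X_{r,i,k}\Big).\tag{13}$$
Each $X$ is a product $gg'$ of independent standard Gaussians. Since $gg'\le(g^2+g'^2)/2$, we have $\bar\Phi(\sqrt x)^2\le\mathbb P(X\ge x)\le e^{-x}$ for $x>0$.

With probability $1-o(1)$, the following hold for all $i$ and $r$.

- (a) $\sum_r(Y_{r,i})_+$ lies in $(1\pm\delta')m/\sqrt{2\pi}$.
- (b) At least $d^{1/2+\delta'/2}$ coordinates $k>K$ have $X_{r,i,k}\ge(\frac12-\delta')\log d$.
- (c) The values $X_{r,i,k}$ exceeding $(\frac12+\delta')\log d$ sum to at most $d^{1/2-\delta'/2}$.

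For (a), given $\boldsymbol\xi_i$ the $Y_{r,i}$ are i.i.d. $\mathcal N(0,\|\boldsymbol\xi_i\|^2)$, so the failure probability is $e^{-\Omega(m)}+d^{-\omega(1)}$ per example. Statement (b) is a Chernoff bound for a count with mean $d^{1/2+\delta'-o(1)}$. Statement (c) is Markov's inequality for a sum with mean $\widetilde O(d^{1/2-\delta'})$. The union bounds involve polylogarithmically many events.

Both budgets are below $m\sqrt d$, so Lemma A.1 applies to all masks considered.

**Part 1.** With probability at least $1-Ke^{-N/2}$, each class $j$ has an example $i$ with $\boldsymbol\xi_i(j)\le0$. Choose one. From filter $r$ of that class, delete
$$\left\lceil\frac{\sqrt d\,\big((Y_{r,i})_++\tau/\sigma_0\big)}{(\frac12-\delta')\log d}\right\rceil$$
of the coordinates in (b). There are enough, since this number is $\widetilde O(\sqrt d)$. By (13), example $i$ becomes an anchor.

By (a) and $\tau/\sigma_0=o(1)$, the number of deletions in the class is at most
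$$\Big(\frac{1+\delta'}{1-2\delta'}+o(1)\Big)\lambda^\star md\le(1+\delta)\lambda^\star md.$$
No signal coordinate is deleted, so all classes are covered with probability $1-O(1/d)$. Proposition B.1 applies.

**Part 2.** Suppose a mask within the budget leaves some example $i$ with $b^{(0)}_{y_i,r,i}<\tau$ for every $r$. By (13) and (c),
$$(Y_{r,i})_+\le\tau/\sigma_0+d^{-\delta'/2}+|E_r|(\tfrac12+\delta')\frac{\log d}{\sqrt d}.$$
Summing over $r$ and using (a) and the budget gives
$$1-\delta'\le(1+2\delta')(1-\delta)+o(1).$$
This is impossible because $\delta=8\delta'$. So every class satisfies (i) under every such mask, and Lemma C.1 shows that training fails. ∎
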